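# Approximate trace reconstruction of spider graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a spider can be recovered from too few traces to recover all of it. The spider has $n$ labeled nodes in legs of length $d$, and each of them is deleted with probability $q$, so a trace loses about $nq^d/d$ whole legs. We show that the smallest worst-case edit error achievable from $T$ traces is $nq^d\,T^{-2/5}$, up to a factor $\exp(O(d^{1/3}))$. This holds for every $q\in(0,1)$ and all $T$ between $\exp(Cd^{1/3})$ and $\min\{\exp(d/C),\sqrt{nq^d}\}$. In particular, once $d$ is large, almost all legs can be recovered exactly and in order from a number of traces that does not depend on $n$.

**Keywords:** Trace reconstruction, Spider graphs, Edit distance

## 1 Introduction

In *string trace reconstruction*, which goes back to Levenshtein [16] and to Batu, Kannan, Khanna, and McGregor [1], an unknown $n$-bit string must be recovered from independent *traces*. Each trace is formed by deleting every bit with probability $q$. De, O'Donnell, and Servedio [13] and Nazarov and Peres [17] showed that $\exp(O(n^{1/3}))$ traces suffice. Burudgunte, Valiant, and Wang [4] recently obtained a quasipolynomial bound; see also [18]. On the other side, $n^{\Omega(\log\log n)}$ traces are necessary [19].

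Davies, Rácz, and Rashtchian [11] extended the problem to trees. One of their main examples is the *$(n,d)$-spider*, an ordered list of $n/d$ legs, each a path of $d$ labeled nodes attached to a common root. For $d\ge\log_{1/q}n$, whole legs rarely vanish, and the legs can be reconstructed one at a time. For smaller $d$, they proved an upper bound of $\exp(O(d(nq^d)^{1/3}))$ traces when $q<0.7$. Sun and Yue [20] obtained a comparable bound for every $q$.

Reading a spider leg by leg, the results of [4, 18] now give a quasipolynomial bound for all $d$. For fixed $d$, however, exact reconstruction needs superpolynomially many traces. This follows from [19], since a spider with legs $0^d$ and $1^d$ behaves like a string with deletion probability $q^d$.

Only a fraction $q^d$ of the legs vanish, so it is natural to ask whether they obstruct the recovery of most legs or only of a few. **How many legs must an algorithm get wrong if it has only $T$ traces?** A single trace leaves just a fraction $(1-q)^d$ of the legs undamaged. Combining traces seems to require aligning them, and a worst-case spider can be too repetitive to align.

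Approximate reconstruction has been studied for structured classes of strings [12], for random strings [7, 9], and from a single trace [10]. The guarantees in [7, 9] improve with more traces, but they rely on the randomness of the string. We know of no earlier work on the question for spiders. We answer it for worst-case labels. Here $\operatorname{ed}$ counts insertions, deletions, and replacements of whole legs.

**Theorem 1.1.** *For every $q\in(0,1)$ there is a constant $C$ such that the following holds whenever*
$$\exp(Cd^{1/3})\le T\le\min\{\exp(d/C),\sqrt{nq^d}\}.$$

*(a) For every $(n,d)$-spider $x$, the maximum likelihood estimate $\hat x$ from $T$ traces satisfies*
$$\operatorname{ed}(\hat x,x)\le \exp(Cd^{1/3})\cdot\frac{nq^d}{T^{2/5}}$$
*with probability at least $1-1/n$.*

*(b) For every estimator $\hat x$ using $T$ traces, there is an $(n,d)$-spider $x$ for which*
$$\operatorname{ed}(\hat x,x)\ge \frac1{Cd^4}\cdot\frac{nq^d}{T^{2/5}}$$
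*with probability at least $2/3$.*

Thus $\exp(O(d^{1/3}))$ traces recover all but a fraction $q^{d-o(d)}$ of the legs, however large $n$ is. Further traces push the error far below the number of legs lost in any one trace. For example, let $d\sim a\log_{1/q}n$ with $0<a<1$, and let $T=n^b$ with $b>0$ small in terms of $a$ and $q$. The optimal error is then $n^{1-a-2b/5+o(1)}$.

### 1.1 Sources of ideas

The splitting of one trace into several independent ones is taken from [4]. Lemma 2.4 is a simple case of the "few matches or almost periodicity" principle of [3, 5]. Locating the ends of periodic stretches is central to [8]. Our lower bound hides defects in a uniform background, as in [6, 15]. Its use of many evenly spaced defects, and of hypercontractivity to control a likelihood, follows [19].

## 2 Preliminaries

Implicit constants depend only on $q$. Taking $C$ large forces $d$ to be large, which we assume throughout.

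### 2.1 Spiders as words

**Definition 2.1.** A *leg* is an element of $\{0,1\}^d$, and a *word* is a sequence of legs. An $(n,d)$-spider is a word of length $m=n/d$. We write $\operatorname{ed}(x,y)$ for the least number of insertions, deletions, and replacements of legs that turn $x$ into $y$.

**Remark 2.2.** The tree edit distance between two spiders, which counts operations on nodes, lies between $\operatorname{ed}$ and $d\cdot\operatorname{ed}$. Theorem 1.1 therefore holds for it too.

The shift $x^s$ is defined by $x^s_j=x_{j+s}$. For an interval $J$, let $\operatorname{ham}_J(x,y)$ be the number of $j\in J$ with $x_j\ne y_j$. A *$p$-break* of $x$ is an index $j$ with $x_j\neq x_{j+p}$.

### 2.2 Deletion channel for legs

Put $\delta=q^d$. Each leg $A$ independently *vanishes* with probability $\delta$. Otherwise it emits a sample of $Q_A$, the law of its string trace conditioned on being nonempty. The trace of a word is the ordered list of emitted samples. We call the set of vanished positions the *pattern*.

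**Lemma 2.3.** *Without knowing $A$, one can convert a sample of $Q_A$ into $100$ independent traces of $A$ with deletion probability $q^{1/100}$, called* views. *There is an integer $\Lambda=\exp(\Theta(d^{1/3}))$ such that, for all legs $A\ne B$, some function $\phi_{A,B}$ of one view has mean $1$ on $A$, has mean $0$ on $B$, and satisfies $|\phi_{A,B}|\le\Lambda$.*

*Proof.* Replace the sample by the empty string with probability $\delta$. This gives an ordinary trace. Assign each of its nodes to a random set of views, including each view independently with probability $1-q^{1/100}$ and conditioning the set to be nonempty. Each node of $A$ then appears in the different views independently.

By [13, 17], for any fixed deletion probability, the expected zero-padded traces of two distinct $d$-bit strings differ in some coordinate by at least $\exp(-O(d^{1/3}))$. Take $\phi_{A,B}$ to be an affine function of that coordinate. $\square$

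### 2.3 Tests and affinity

A probability is *negligible* if it is $\exp(-\Omega(d^2))$. A union of $e^{O(d)}$ negligible events is negligible. For a binomial variable $D$ with mean at most $\mu$, we use Bernstein's inequality
$$\mathbb P(|D-\mathbb ED|\ge t)\le2\exp\left(-\frac{t^2}{2\mu+t}\right).\tag{1}$$

We also use the following *majority test*. Suppose $V\ge1$, and we have at least $\Lambda V$ independent variables of variance at most $V$, whose means are all $0$ or all $1$. Split them into $d^2$ nearly equal groups, compare each group average with $1/2$, and take a majority. By the inequalities of Chebyshev and Hoeffding, this identifies the mean with negligible error.

The *affinity* of two laws is $\sum_\xi\sqrt{P(\xi)P'(\xi)}$. It is multiplicative over products. Writing $\omega=\sum_\xi\min\{P(\xi),P'(\xi)\}$, the affinity lies between $\omega$ and $\sqrt{2\omega}$. If some randomized test errs with probability at most $\varepsilon$ under each law, the affinity is at most $2\sqrt\varepsilon$. We write $\operatorname{Aff}(x,y)$ for the affinity of the trace laws of $x$ and $y$.

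### 2.4 Almost periodic words

The Fine–Wilf theorem [14] says that a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

**Lemma 2.4.** *Let $\kappa,H$ be positive integers and let $|J|\ge20\kappa^2H$. Suppose $\operatorname{ham}_J(x,z^s)\le\kappa$ for $4\kappa+2$ values of $s$, any two of which differ by at most $H$. Then $\operatorname{ham}_J(x,x^*)\le2\kappa$ for some word $x^*$ with period at most $H$.*

*Proof.* The given shifts have at most $(4\kappa+2)\kappa$ mismatches in total, so some subinterval $J'$ of length $2H$ contains none. Each difference of two given shifts is a period of $x$ on $J'$. Hence so is the greatest common divisor of these differences. Let $x^*$ be the corresponding periodic extension. Then $z^*_i=x^*_{i-s}$ does not depend on which given shift $s$ is used.

Let $s_0$ and $s_1$ be the smallest and largest shifts. Let $E(j)$ count the $i\in[j+s_0,j+s_1)$ with $z_i\ne z_i^*$. This count is zero at the left end of $J'$. Moreover, $E(j+1)=E(j)$ unless $s_0$ or $s_1$ has a mismatch at $j$. Thus $E\le2\kappa$ on $J$.

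It follows that, for each $j\in J$, at least $2\kappa+1$ of the shifts satisfy $z_{j+s}=x_j^*$. If $x_j\ne x^*_j$, all of these have a mismatch at $j$. There are therefore at most $2\kappa$ such positions. $\square$

## 3 Proof of main result

### 3.1 Overview of the algorithm

The algorithm returns a spider that maximizes the likelihood of the traces. To analyze it, we show that two words at large edit distance have exponentially small affinity. The main work is to construct a test for two short words. This test is used only in the analysis, so it may depend on both words.

Fix an integer $1\le w\le\delta^{-1/100}$. We aim for an error of about $\delta/w$ per leg. Set
$$K=\Lambda^3,\qquad k=\lceil\Lambda^{100}w^{5/2}\rceil,\qquad L=\lceil kw/\delta\rceil,\qquad W=\lceil d\sqrt{kw}\,\rceil,\qquad S=\Lambda^7W.$$
These parameters satisfy
$$4W\le\Lambda^{51}w^{7/4},\qquad 3k\le\delta^{-1/16},\qquad 21kS\delta\le\delta^{3/4}.\tag{2}$$

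**Example 3.1.** The following informal calculation explains the exponent. Take a word of identical legs $A$, and place a similar leg $B$ every $w/\delta$ positions. No single $B$ stands out in a trace, but together they can be located to within about $w$ positions. The distance between neighboring $B$'s fluctuates by $\sqrt w$. Measuring it therefore means summing over $w\cdot\sqrt w$ noisy candidate pairs, while changing it by one alters the mean by $w^{-1/2}$. Detecting the change takes $w^{5/2}$ traces.

Sections 3.2–3.4 show that no spider is substantially harder than this one. Section 3.5 proves the matching lower bound.

### 3.2 Landmarks

Let $x,y$ be words with $|x|\le L$ and $\big||x|-|y|\big|\le W$. We receive one trace of an unknown $z\in\{x,y\}$.

Append the same number of all-zero legs to both words, fewer than $S$, so that $S$ divides $|x|$. This preserves edit distance. For indexing purposes, extend both words to $\mathbb Z$ by all-zero legs. We simulate the traces of the added legs, letting those at nonpositive positions never vanish. The pattern now has the same law under both hypotheses.

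Partition $[1,|x|]$ into *cells* of length $S$. For a cell $c$, let $J_c$ and $J_c^+$ be the concentric intervals of lengths $3S$ and $5S$. Write the number of vanished legs to the left of $c$ as $e_c+s_c$, where $e_c$ is its mean rounded down. We call $s_c$ the *drift*. The cell is *intact* if $|s_c|\le W$ and no leg within distance $3S$ of it vanishes.

For $|r|\le3W$, to *read $c$ at $r$* is to treat leg number $j-e_c-r$ of the trace as position $j$, for $j\in J_c^+$. If $c$ is intact, this shows views of $z^{s_c-r}$, which belongs to the family
$$\mathcal F=\{x^s,y^s:|s|\le4W\}.$$
Cells that are ten or more apart read disjoint parts of the trace. We can therefore give each cell ten private views of every leg it reads. Given the pattern, computations made for different cells are independent.

Let $Z_j$ denote a view at position $j$. The *gate for $u$ on $J$* accepts if the following holds for every $v\in\mathcal F$ with $\operatorname{ham}_J(u,v)>K$: the average of $\phi_{u_j,v_j}(Z_j)$ over the mismatched positions exceeds $1/2$. By Hoeffding's inequality, it accepts $u$ and rejects each such $v$, except with negligible probability.

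**Lemma 3.2.** *Suppose $\operatorname{ham}_{J_c^+}(x,y^o)\le K$ for some $|o|\le2W$. Using only $x$ and $y$, we can assign $c$ an* offset *$|o_c|\le2W$ with $\operatorname{ham}_{J_c}(x,y^{o_c})\le K$. We can also classify $c$ as* plain, *a* landmark, *or a* flaw, *and classify landmarks and flaws as* heavy *or* light, *so that:*

1. *Unless $c$ is a flaw, $x=y^{o_c}$ on $J_c$.*
2. *If $c$ is plain, $x$ has a period at most $8W$ on $J_c$. If $c$ is light, $x$ differs in at most $4K$ positions of $J_c$ from a word with such a period.*

*For a landmark or flaw, we can compute a set $U_c\subseteq[-3W,3W]$ from one view of each leg, and numbers $F_c(r)$ with $|F_c(r)|\le4\Lambda^3$ from three other views. Fix a pattern in which $c$ is intact. Put $\tau_c=s_c$ if $z=x$, and $\tau_c=s_c-o_c$ if $z=y$. Except with negligible probability, $U_c$ is such that:*

3. *We have $\tau_c\in U_c$. If $c$ is heavy, then $|U_c|\le9K$.*
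4. *Each $F_c(r)$ is independent of all but at most two of the others.*
5. *For a landmark, $\mathbb EF_c(r)=\mathbf 1[r=\tau_c]$ for all $r\in U_c$.*
6. *For a flaw, $\sum_{r\in U_c}\mathbb EF_c(r)$ is $1$ under one specified hypothesis and $0$ under the other.*

*Proof.* When counting $p$-breaks in $J_c^+$, we require both $j$ and $j+p$ to lie in $J_c^+$.

*Case 1: for every $1\le p\le8W$, the word $x$ has more than $4K$ $p$-breaks in $J_c^+$.* Set $o_c=o$ and declare $c$ heavy. Let $U_c$ be the set of $r$ at which the gate for $x$ or the gate for $y^o$ on $J_c^+$ accepts. Every accepted word is within distance $2K$ of $x$ there. If both $z^s$ and $z^{s+p}$ were accepted, $x$ would have at most $4K$ $p$-breaks. Hence $U_c=\{\tau_c\}$.

If $x=y^o$ on $J_c$, call $c$ a landmark and take $F_c\equiv1$. Otherwise call it a flaw, and use $\phi_{x_j,y_{j+o}}(Z_j)$ for a mismatched position $j$.

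*Case 2: $x$ has at most $4K$ $p$-breaks in $J_c^+$ for some $p\le8W$.* Fix this $p$. The word $y^o$ then has at most $6K$ breaks there. Each component of $J_c^+\setminus J_c$ therefore contains an interval of length $40W$ with no break of either word. Let $J'\supseteq J_c$ join the midpoints of these intervals. For every word in $\mathcal F$, its set of breaks in $J'$ is a translate of that of $x$ or of $y^o$.

If neither word has a break in $J'$, both are periodic there. A single mismatch would then force more than $K$ mismatches, so they agree on $J'$. Call $c$ plain and set $o_c=o$.

Otherwise, define the *span* of a word as the distance between its first and last breaks in $J'$, or $-1$ if it has none. Let $u\in\{x,y^o\}$ have the larger span, preferring $x$ in a tie. Let $i_1\le i_2$ be its first and last breaks. For $i=i_1$ and $i=i_2$, using separate views, form
$$\phi_{u_i,u_{i+p}}(Z_i)-\phi_{u_i,u_{i+p}}(Z_{i+p}).$$
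This has mean $1$ on $u$, and mean $0$ on any word without a break at $i$. Let $F_c(r)$ be the product of the two expressions when $c$ is read at $r$.

No nonzero shift of $u$ in $\mathcal F$ has breaks at both $i_1$ and $i_2$. A shift of the other word can have both only if the spans are equal, and then at most one shift $y^{o'}$ does. There are three possibilities.

- If $u=y^o$ has strictly larger span, call $c$ a flaw and set $o_c=o$.
- If $o'$ exists, $|o'|\le2W$, and $y^{o'}=x$ on $J'$, call $c$ a landmark and set $o_c=o'$.
- Otherwise $u=x$. Call $c$ a flaw and set $o_c=o$. Reset $F_c(r)=0$ for $|r|>W$, so that only shifts of size at most $2W$ contribute. If $o'$ exists and $|o'|\le2W$, multiply by $\phi_{x_j,y_{j+o'}}(Z_j)$, using a third view, for a mismatched $j\in J'$.

This gives properties 5 and 6 whenever $\tau_c\in U_c$. Property 4 holds because $F_c(r)$ and $F_c(r')$ use disjoint data unless $r-r'\in\{0,\pm p\}$.

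Finally, let $U_c$ be the set of $r$ at which the gate for $x$ or for $y^{o_c}$ on $J_c$ accepts. Declare $c$ heavy if each of $x,y$ has at most $8K+1$ shifts in $\mathcal F$ within distance $2K$ of $x$ on $J_c$. Property 3 follows. Otherwise declare $c$ light. Lemma 2.4, with $\kappa=2K$ and $H=8W$, then gives property 2. $\square$

### 3.3 Distinguishing short words

**Lemma 3.3.** *Let $|x|\le L$ and $\nu=|y|-|x|$. If $|\nu|\ge k$, then $\operatorname{Aff}(x,y)\le\delta^{|\nu|/k}$. If $\operatorname{ed}(x,y)\ge k$, then $\operatorname{Aff}(x,y)\le\delta^{1/3}$.*

*Proof.* Consider the test that picks the word whose expected trace length is closer to the observed one. By (1), its error is at most $2\exp(-\Omega(\nu^2/(kw+|\nu|)))$. This proves the first claim, and also the second when $|\nu|>W$.

We may thus use the setting of Section 3.2. Each test below reads at most $3k$ cells, chosen in advance. By (1) and (2), all of them are intact except with probability $\delta^{3/4}$ plus a negligible term. Every other error will be negligible, so the affinity will be at most $2\sqrt{2\delta^{3/4}}\le\delta^{1/3}$.

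**Step 1: local differences.** Suppose some cell fails the hypothesis of Lemma 3.2. We can then answer $x$ exactly when the gate for $x$ on $J_c^+$ accepts at some $|r|\le W$. So assume that the lemma applies to every cell.

By property 4, a sum of $t$ of the numbers $F_c(r)$ has variance at most $48\Lambda^6t$. For a flaw, $\sum_{r\in U_c}F_c(r)$ thus has variance at most $\Lambda^7W$, and at most $\Lambda^{10}$ if the flaw is heavy. After subtracting this sum from $1$ where needed, it has mean $1$ under $x$ and $0$ under $y$. The majority test succeeds unless
$$\text{there are fewer than }\Lambda^8W\text{ flaws and fewer than }\Lambda^{11}\text{ heavy flaws.}\tag{3}$$
Assume (3) from now on.

**Step 2: offsets bound the edit distance.** Choose any set of light landmarks to *drop*. We *keep* the remaining landmarks and all heavy cells, and we always keep the first cell. Give each cell $c$ the offset $g_c$ of the last kept cell at or before it.

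We claim that $\operatorname{ham}_c(x,y^{g_c})\le9K$, and that this distance is zero for plain cells and kept landmarks. This is clear for kept cells. Any other cell $c$ is plain or light. Let $x^*$ be the periodic word from property 2, and let $p$ be its minimal period. Put $g=g_c=g_{c-1}$.

On $c$ and the right half of the preceding cell, $x$ is within distance $4K$ of $x^*$, and $y^g$ is within distance $5K$ of $(x^*)^{g-o_c}$. If $p\nmid g-o_c$, these two periodic words differ at least once in every $p$ positions. The preceding cell would then contain far more than $9K$ mismatches, contrary to the induction hypothesis. Hence $p\mid g-o_c$, which gives the bound $9K$. For a plain cell, both approximation errors are zero. This proves the claim.

Concatenating the pieces of $y$ selected by the $g_c$ gives a word within edit distance $\sum_c|g_c-g_{c-1}|+5W$ of $y$. Let $\Gamma$ be the sum of $|o_a-o_b|$ over consecutive kept landmarks $a,b$. Each other kept cell adds at most $8W$ to the total variation. Using (3),
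$$k\le\operatorname{ed}(x,y)\le\Gamma+9K\cdot\#\{\text{dropped landmarks}\}+\Lambda^{12}W.\tag{4}$$
The last term is at most $k/2$. It also allows us to omit the first cell from $\Gamma$ if that cell was dropped.

**Step 3: many pairs of landmarks have different offsets.** For each dyadic interval $I$ of cells, list the offsets of its landmarks, repeating each heavy landmark $5W$ times. Let $h_I$ be the largest $h\ge1$ such that the $h$-th largest entry exceeds the $h$-th smallest by at least $h$. Set $h_I=0$ if there is no such $h$. Note that $h_I\le4W$.

Drop the landmarks of $I$ whose offsets lie strictly above the $(h_I+1)$-th largest entry or strictly below the $(h_I+1)$-th smallest. There are at most $2h_I$ of them, and all are light. The remaining offsets in $I$ differ by at most $h_I$.

Do this for every $I$, always using the original lists. Each $I$ is the smallest dyadic interval containing at most one pair of consecutive kept landmarks. Hence $\Gamma\le\sum_Ih_I$, and (4) gives $\sum_Ih_I\ge k/(38K)$.

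There are $O(d)$ interval lengths and $O(d)$ dyadic ranges for $h_I$. By pigeonholing, there are an integer $1\le h\le4W$ and
$$R=\lceil k/(\Lambda^4h)\rceil$$
disjoint intervals of equal length, each containing $h$ pairs $(a,b)$ of landmarks with $|o_a-o_b|\ge h$. Within an interval, the $a$'s are either $h$ distinct light landmarks or one heavy landmark repeated. The same holds for the $b$'s, and no $a$ is also a $b$. We may require all $R$ intervals to be of the same kind: light–light, heavy–light, or heavy–heavy. In the mixed case, let $a$ be the heavy landmark.

The expected number of vanished legs in one interval is at most $4kw/R\le4\Lambda^4wh$. Set
$$\sigma=\lceil\Lambda^3\sqrt{wh}\,\rceil,\qquad\eta=\tfrac15\min\{1,h/\sigma\}.$$
By (1), $|s_b-s_a|\le\sigma$ except with negligible probability. We claim that each pair has an interval $\Psi_{ab}\subseteq[-\sigma,\sigma]$ with
$$\mathbb P_x(\tau_b-\tau_a\in\Psi_{ab})-\mathbb P_y(\tau_b-\tau_a\in\Psi_{ab})\ge\eta.\tag{5}$$

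Indeed, the law of $\tau_b-\tau_a$ under $y$ is its law under $x$ translated by at least $h$, say to the right. Cover $[-\sigma,\sigma]$ by at most $4\max\{1,\sigma/h\}$ intervals of length $h$, and let $(\theta-h,\theta]$ be the most likely one under $x$. Then $\Psi_{ab}=[-\sigma,\min\{\theta,\sigma\}]$ satisfies (5).

**Step 4: locating light landmarks.** This step is needed only in the light–light case. In the other cases, put $U'_a=U_a$.

Let $\rho=\Lambda^{15}w$. Divide the cells into at most $1+4kw\Lambda^2/\rho^2$ consecutive stretches, each with at most $(\rho/\Lambda)^2$ vanished legs in expectation. By (1), drifts within a stretch differ by at most $\rho/20$, except with negligible probability.

Call a stretch *rich* if it contains at least $\Lambda^8\rho$ landmarks. In a rich stretch, select that many, and let $c_0$ be one of them. For each selected $c$ and each $|t|\le W$, use fresh views to compute
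$$\sum_{r\in U_c,\ |r-t|\le\rho/20}F_c(r).$$
These sums have variance at most $\Lambda^7\rho$. If $z=x$, their means are all $1$ when $t=s_{c_0}$, and all $0$ when $|t-s_{c_0}|>\rho/10$. The majority test therefore finds a $t$ within $3\rho/20$ of every drift in the stretch. If $z=y$, the same procedure works with the condition $|r+o_c-t|\le\rho/20$.

Run both procedures, taking one value of $t$ from each (an arbitrary one if none is accepted). For every landmark $a$ in the stretch, we obtain a set $U'_a\subseteq U_a$ with $\tau_a\in U'_a$ and $|U'_a|\le\rho$.

The stretches that are not rich contain at most
$$\Lambda^8\rho\,(1+4kw\Lambda^2/\rho^2)\le Rh/4$$
landmarks. The same bound applies to the total number of selected landmarks. Discard the pairs whose $a$ is not in a rich stretch, and then the intervals with fewer than $h/2$ pairs left. At least $R/2$ intervals remain.

**Step 5: the test.** For each remaining pair, define
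$$Y_{ab}=\sum_{r\in U'_a}\ \sum_{r'\in U_b,\ r'-r\in\Psi_{ab}}F_a(r)F_b(r').$$
Let $Y_I$ be the average of the $Y_{ab}$ in $I$. Condition on the pattern and on the sets $U_c,U'_c$, assuming that none of the failures above has occurred. The $Y_I$ are then independent. By property 5, the conditional mean $\mu_I$ of $Y_I$ is the average of the indicators $\mathbf 1[\tau_b-\tau_a\in\Psi_{ab}]$.

By properties 4 and 5, for a landmark $c$ and $r\in U_c$, we have $\mathbb E[F_c(r)F_c(r'')]\ne0$ for at most three values $r''\in U_c$. Thus $\mathbb EY_{ab}^2$ is at most $\Lambda^{13}$ times the number of terms in $Y_{ab}$. This bounds the conditional variance of $Y_I$ as follows.

- In the light–light case, the pairs are independent, and the variance is at most $6\Lambda^{13}\rho\sigma/h$.
- In the heavy–light case, the pairs are independent given $F_a$, and their means given $F_a$ have size at most $36\Lambda^6$. The variance is at most $(36\Lambda^6)^2+27\Lambda^{16}\sigma/h$.
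- In the heavy–heavy case, the variance is at most $81\Lambda^{19}$.

In all three cases it is at most $V=\Lambda^{20}(1+\rho\sigma/h)$. Since $1\le h\le\Lambda^{51}w^{7/4}$,
$$\frac{hV}{\eta^2}\le100\Lambda^{26}\max\{h,w\}\left(1+2\Lambda^{18}\frac{w^{3/2}}{\sqrt h}\right)\le\Lambda^{78}w^{5/2}.$$
Consequently $R\ge\Lambda^{18}V/\eta^2$.

Split the remaining intervals into $d^2$ nearly equal groups. Before conditioning, the $\mu_I\in[0,1]$ are independent, since each depends only on the pattern inside $I$. By Hoeffding's inequality, their average in every group is within $\eta/5$ of its expectation, except with negligible probability. By (5), this expectation is at least $\eta$ larger under $x$ than under $y$.

After conditioning, Chebyshev's inequality puts each group average of $Y_I-\mu_I$ within $\eta/5$ of zero with probability at least $9/10$, independently across groups. Compare each group average of $Y_I$ with the midpoint of its two possible expectations, and take a majority. The error is negligible. $\square$

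### 3.4 Completing the upper bound

We now pass to long words. The two words may explain the same trace with very different alignments, so we take a union bound over the ways of cutting them.

**Lemma 3.4.** *Let $x,y$ have length $m\ge L$, and let $\Delta=\operatorname{ed}(x,y)\ge12km/L$. Then $\operatorname{Aff}(x,y)\le e^{-\Delta/k}$.*

*Proof.* Couple the two deletion processes so that their traces agree with the largest possible probability $\omega$. When they agree, we cut the words at pairs of positions, starting from $(0,0)$.

Given a cut $(i,j)$ with $i<m$, let $i'>i$ be the first index at which one of the following holds:

- $x(i,i']$ has edit distance at least $k$ from every prefix of $y(j,m]$. In this case we call the step *early*.
- $i'=\min\{i+L,m\}$.

Choose $j'\ge j$ so that $x(i,i']$ and $y(j,j']$ have the same trace, taking $j'=m$ when $i'=m$. The index $i'$ and the type of the step are determined by $(i,j)$. The step is therefore specified by $\nu=(j'-j)-(i'-i)$.

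Put $t=\max\{\mathbf 1[\text{early}],\lfloor|\nu|/k\rfloor\}$. By Lemma 3.3, the two pieces have affinity at most $\delta^{t/3}$. By the minimality of $i'$, some prefix of $y(j,m]$ is within edit distance $k$ of $x(i,i']$. The two pieces are thus within edit distance $2k+|\nu|\le k(3+t)$.

At most $2m/L\le\Delta/(6k)$ steps are not early, and every early step has $t\ge1$. Summing over the steps gives $\Delta\le\Delta/2+4k\sum t$, so $\sum t\ge\Delta/(8k)$.

For a fixed sequence of cuts, the probability that all corresponding pieces have equal traces is at most the product of their affinities. Summing over the possible sequences,
$$\omega\le\sum\prod\delta^{t/3}\le\delta^{\Delta/(48k)}\sum\prod\delta^{t/6}.$$
At an early step, $\sum_\nu\delta^{t/6}\le5k\delta^{1/6}\le1$. At any other step, this sum is at most $3k$. By (2),
$$\omega\le\delta^{\Delta/(48k)}(3k)^{\Delta/(6k)}\le\delta^{\Delta/(96k)}.$$
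The lemma follows from $\operatorname{Aff}(x,y)\le\sqrt{2\omega}$. $\square$

*Proof of Theorem 1.1(a).* Take $w=\lfloor(T/(2\Lambda^{101}))^{2/5}\rfloor$. For large $C$, the assumptions on $T$ give $1\le w\le\delta^{-1/100}$ and $T\ge\Lambda k$. They also give $m\ge L$, because $\delta m\ge T^2/d$ and $\delta L\le T^{7/5}$.

Let $\Delta\ge\Delta_0=12km/L$. The number of spiders at distance $\Delta$ from $x$ is at most
$$\binom{m+\Delta}{\Delta}(3\cdot2^d)^\Delta=e^{O(d\Delta)},$$
since $m/\Delta\le L=e^{O(d)}$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that any one of these spiders $y$ is at least as likely as $x$ with probability at most $\operatorname{Aff}(x,y)^T\le e^{-\Lambda\Delta}$.

A union bound gives $\mathbb P(\operatorname{ed}(\hat x,x)\ge\Delta_0)\le e^{-\Delta_0}$. Finally, $6\delta m/w\le\Delta_0\le12\delta m/w$, so
$$\log n\le\frac{(nq^d)^{4/5}}d\le\Delta_0\le\Lambda^{41}\,nq^d\,T^{-2/5}.$$
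The first inequality uses $\log n=\log(nq^d)+O(d)$ and $nq^d\ge\Lambda$. $\square$

### 3.5 The lower bound

Let $a=\lfloor d/2\rfloor$ and $b=d-a$, and consider the legs $A=0^a1^b$ and $B=0^{a+1}1^{b-1}$. At a trace $0^i1^j$ of $A$, the ratio $Q_B/Q_A$ equals
$$\frac{a+1}{a+1-i}\cdot\frac{b-j}{b}.$$
Except with $Q_B$-probability $e^{-\Omega(d)}$, both $(a+1-i)/(a+1)$ and $(b-j)/b$ lie in $[0.9q,1.1q]$, and then the ratio is at most $3/2$.

Let $Q_+$ be $Q_B$ conditioned on this event. Then $Q_-=2Q_A-Q_+$ is a probability law. We may therefore imagine that a surviving $A$ draws a fair sign and emits a sample of $Q_\pm$. Up to an error of $e^{-\Omega(d)}$, a surviving $B$ always draws the sign $+$.

In this subsection, set
$$w=\lceil C_1T^{2/5}\rceil,\qquad\ell=\lceil w/\delta\rceil,\qquad M=\lfloor w/d^3\rfloor,$$
where $C_1$ is a large constant, chosen before $C$. For $\beta\in\{0,1\}^M$, define the *block*
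$$A^{w\ell}\,B\ \prod_{i=1}^M\left(A^{\ell+\beta_i}\,B\,A^{\ell+3-\beta_i}\,B\right)A^{w\ell},$$
where powers of $A$ denote repetition. Its length is at most $3w\ell$ and does not depend on $\beta$. Changing one bit moves one $B$ by one position.

**Lemma 3.5.** *Changing one bit of $\beta$ changes the law of $T$ traces of the block by at most $1/4$ in total variation.*

*Proof.* We first pass to a simpler model. In it, every $B$ survives and draws $+$. The numbers of vanished legs in the runs of $A$ are independent Poisson variables, with mean $\delta\ell$ for inner runs and $\delta w\ell$ for the two outer runs. We condition their total $t$ to be within a factor $2$ of its mean.

The laws $\operatorname{Bin}(r,\delta)$ and $\operatorname{Poi}(r\delta)$ differ by at most $r\delta^2$ in total variation. The change of model therefore costs
$$O(w^2\delta)+we^{-\Omega(d)}+e^{-\Omega(w^2)}\le\frac1{16T}$$
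per trace, provided $C$ is large. It suffices to compare the sequences of signs in this model.

The total $t$ has the same law under both hypotheses, so fix it. Let $p_i$ be the position of the $i$-th $B$ in the block, and let $D_i$ count the vanished legs before it. The sign vector $\xi$ has density
$$f(\xi)=\mathbb E\prod_{i=1}^{2M+1}(1+\xi_{p_i-D_i})$$
with respect to the uniform law. The other hypothesis has density $f'$, obtained by increasing one $p_j$ by $1$.

Since $t=O(w^2)<\ell/2$, different $B$'s occupy disjoint ranges of positions. The Fourier coefficients of $f$ are thus the values of the functions $\pi_I$, where $\pi_I$ is the joint mass function of $(p_i-D_i)_{i\in I}$.

Let $g_\lambda$ be the Poisson mass function with mean $\lambda$, and let $\partial$ denote a first difference. The Fourier transform of $g_\lambda$ has modulus at most $e^{-2\lambda\theta^2/\pi^2}$ on $[-\pi,\pi]$. Hence
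$$\|g_\lambda\|_2^2\le\|g_\lambda\|_\infty=O(\lambda^{-1/2}),\qquad\|\partial g_\lambda\|_\infty=O(\lambda^{-1}),\qquad\|\partial g_\lambda\|_2^2=O(\lambda^{-3/2}).\tag{6}$$

Scaling all the Poisson means by one factor does not affect the law given $t$, so we may assume that they sum to $t$. For $I=\{i_1<\dots<i_r\}$, the probability that $(D_{i_1},\dots,D_{i_r})=(u_1,\dots,u_r)$ is then
$$g_{\lambda_1}(u_1)\cdot\prod_{l=2}^rg_{(i_l-i_{l-1})\lambda}(u_l-u_{l-1})\cdot\frac{g_{\lambda_2}(t-u_r)}{g_t(t)},\tag{7}$$
where $\lambda=\Theta(w)$ and $\lambda_1,\lambda_2,t=\Theta(w^2)$. By Stirling's formula and (6), the last factor is $O(1)$ and its first difference is $O(1/w)$. For an absolute constant $C_2$, we get
$$\|\pi_I\|_2^2\le\frac{C_2}w\prod_{l=2}^r\frac{C_2}{\sqrt{(i_l-i_{l-1})w}}.\tag{8}$$
Summing one factor of the product over its gap gives at most $\gamma=\sum_{e=1}^{2M}C_2/\sqrt{ew}=O(d^{-3/2})$.

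Bonami's inequality [2] states that $\|G\|_p^2\le\sum_E(p-1)^{|E|}\widehat G(E)^2$ for $p\ge2$ and any real function $G$ of uniform signs. Taking $p=d$ gives
$$\|f-1\|_d^2\le(2M+1)\frac{C_2d}{w}\sum_{r\ge0}(d\gamma)^r=O(d^{-2}).$$
By Markov's inequality, the event $f<1/2$ has uniform probability at most $e^{-d}$.

Next, moving the $j$-th $B$ changes $\pi_I$ only if $j\in I$, and then it changes just two factors of (7). By the product rule and (6), the squared norm of the change is at most a constant times a sum of two modified versions of (8). In each version, either a factor $(ew)^{-1/2}$ adjacent to $j$ becomes $(ew)^{-3/2}$, or the whole expression gains a factor $w^{-2}$. Summing over the gaps on both sides of $j$, Parseval's identity gives
$$\|f-f'\|_2^2=O\left(\frac1w\sum_{e\ge1}(ew)^{-3/2}+\frac1{w^3}\right)\frac1{(1-\gamma)^2}=O(w^{-5/2}).$$

Splitting according to whether $f\ge1/2$, we obtain
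$$\mathbb E\big(\sqrt f-\sqrt{f'}\big)^2\le2\|f-f'\|_2^2+e^{-d/2}\|f-f'\|_2=O(w^{-5/2}),$$
uniformly in $t$. Squared Hellinger distance is subadditive over independent samples, and it bounds squared total variation. In the simpler model, $T$ traces therefore differ by $O(\sqrt{Tw^{-5/2}})\le1/8$ in total variation. Restoring the original model under both hypotheses costs at most another $1/8$. $\square$

*Proof of Theorem 1.1(b).* Since $\delta m\ge T^2/d$, we have $m\ge3w\ell$. Concatenate $\lfloor m/(3w\ell)\rfloor$ blocks, and fill the remaining positions with $A$. This defines a spider $x(\beta)$ from $N\ge20$ bits, where
$$N=\Omega\left(\frac{nq^d}{d^4T^{2/5}}\right).$$

Choose $\beta$ uniformly at random. A trace of the spider is a concatenation of independent traces of its parts, so Lemma 3.5 applies to each bit. Even given the traces and all other bits, any guess of $\beta_i$ is wrong with probability at least $3/8$. The binary entropy of $p$ is at least $2\min\{p,1-p\}$, so $\beta_i$ has conditional entropy at least $3/4$. By the chain rule,
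$$H(\beta\mid\text{traces})\ge3N/4.$$

The copies of $B$ divide any word into gaps, and one edit of the word changes the list of gap lengths by at most two edits. We recover $\beta$ from this list by mapping $\ell$ to $0$, mapping $\ell+1$ to $1$, and erasing all other entries. Hence
$$\operatorname{ed}(\beta,\beta')\le2\operatorname{ed}(x(\beta),x(\beta')).$$

For a fixed output $\hat x$, all $\beta$ with $\operatorname{ed}(\hat x,x(\beta))\le\varepsilon N$ thus lie in one binary edit ball of radius $4\varepsilon N$. For a small absolute constant $\varepsilon$, this ball has at most $2^{N/10}$ elements. If an estimator achieves error at most $\varepsilon N$ with probability $P$, then Fano's inequality gives
$$\frac{3N}4\le1+P\cdot\frac N{10}+(1-P)N.$$
Thus $P\le1/3$, and some $\beta$ makes the estimator fail with probability at least $2/3$. $\square$

## 4 Conclusion

We determined the worst-case error of spider reconstruction from $T$ traces, up to a factor $\exp(O(d^{1/3}))$, in the range of Theorem 1.1. Vanishing legs make exact reconstruction expensive, but the number of legs they prevent us from recovering is only about $nq^dT^{-2/5}$.

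Both halves of the proof use the restriction $T\le\exp(d/C)$. The upper bound needs the cells it reads to be intact. The lower bound needs it to be unlikely that any trace of a particular $B$ reveals that leg. We do not know the optimal error for larger $T$. We also do not know whether the rate in Theorem 1.1 can be attained in time polynomial in $n$ and $T$.

## References

[1] T. Batu, S. Kannan, S. Khanna, and A. McGregor. Reconstructing strings from random traces. *SODA*, 2004.

[2] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.

[3] K. Bringmann, M. Künnemann, and P. Wellnitz. Few matches or almost periodicity: faster pattern matching with mismatches in compressed texts. *SODA*, 2019.

[4] A. Burudgunte, P. Valiant, and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073.

[5] P. Charalampopoulos, T. Kociumaka, and P. Wellnitz. Faster approximate pattern matching: a unified approach. *FOCS*, 2020.

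[6] Z. Chase. New lower bounds for trace reconstruction. *Ann. Inst. Henri Poincaré Probab. Stat.* 57, 2021.

[7] Z. Chase and Y. Peres. Approximate trace reconstruction of random strings from a constant number of traces. arXiv:2107.06454.

[8] X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha. Polynomial-time trace reconstruction in the low deletion rate regime. arXiv:2012.02844.

[9] X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha. Near-optimal average-case approximate trace reconstruction from few traces. arXiv:2107.11530.

[10] X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha. Approximate trace reconstruction from a single trace. arXiv:2211.03292.

[11] S. Davies, M. Z. Rácz, and C. Rashtchian. Reconstructing trees from traces. arXiv:1902.05101.

[12] S. Davies, M. Z. Rácz, C. Rashtchian, and B. G. Schiffer. Approximate trace reconstruction. arXiv:2012.06713.

[13] A. De, R. O'Donnell, and R. A. Servedio. Optimal mean-based algorithms for trace reconstruction. *STOC*, 2017.

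[14] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16, 1965.

[15] N. Holden and R. Lyons. Lower bounds for trace reconstruction. *Ann. Appl. Probab.* 30, 2020.

[16] V. I. Levenshtein. Efficient reconstruction of sequences. *IEEE Trans. Inform. Theory* 47, 2001.

[17] F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*, 2017.

[18] OpenAI. A latest-anchor induction with spectrally compact masks for worst-case trace reconstruction. Preprint, github.com/openai/math, 2026.

[19] OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math, 2026.

[20] A. Sun and W. Yue. The trace reconstruction problem for spider graphs. arXiv:2209.08166.
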